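# Deterministic Optimization of Random Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $n$ smooth convex functions with condition number $\kappa$ can be minimized with about $n+\sqrt{n\kappa}$ component gradients by a randomized algorithm, whereas deterministic algorithms need $n\sqrt\kappa$. This paper shows that the gap disappears, up to logarithms, when the functions form an i.i.d. sample. We give a deterministic algorithm that uses $\tilde O(n+\sqrt{n\kappa})$ gradients for every distribution and in every dimension, including $\ell_2$. Its main ingredient is a new incremental method that needs only $\lceil\log_2 n\rceil$ random bits per halving of its error bound, however large $\kappa$ is. We then show that no algorithm does substantially better on i.i.d. data, and that algorithms which never reorder the data pay $\log^{3/2}(1/\epsilon)$ in place of $\log(1/\epsilon)$.

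## 1. Introduction

Training a regularized model on $n$ examples amounts to computing

$$x^*=\arg\min_x f(x),\qquad f(x)=\frac\mu2\|x\|^2+\frac1n\sum_{i=1}^n g_i(x),\tag{1}$$

where each $g_i$ is convex and $(L-\mu)$-smooth. Agarwal and Bottou (2015) proposed to measure the cost of this task in calls to an incremental first-order oracle (IFO), which evaluates one $g_i$ and its gradient. With $\kappa=L/\mu$, they proved a lower bound of order $n+\sqrt{n(\kappa-1)}\log(1/\epsilon)$. An erratum restricts their proof to deterministic algorithms.

That restriction turned out to matter. Up to logarithms, randomized algorithms need $n+\sqrt{n\kappa}$ calls and deterministic ones need $n\sqrt\kappa$ (Woodworth and Srebro, 2016; Allen-Zhu, 2017; Lan and Zhou, 2018). Without random bits, nothing improves on the accelerated gradient method (AGM) applied to the whole sum.

The deterministic lower bounds use an adversary who watches the algorithm and decides which function to place at which index. Agarwal and Bottou also discuss a setting in which no such adversary exists, namely functions $g_i$ built from i.i.d. data. Putting their erratum next to that discussion suggests a question. *When the data are random, does the algorithm still need to be?*

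One might hope to use the sample as a supply of random draws. There are two obstacles. First, the sample provides only $n$ draws, while the optimal methods consume $\sqrt{n\kappa}$, which can be arbitrarily larger. A reused draw is no longer independent of the iterates, and in infinite dimension one cannot compensate by uniform convergence. Second, the distribution is unknown and may have finite support. Numbers read from the data are correlated with the objective, and all the functions may look identical at the points queried so far.

We show that the algorithm nevertheless needs no randomness. To overcome the first obstacle, we design a method that sweeps through the functions many times in one fixed order. Its progress depends on that order only through the partial sums of $n$ vectors that are determined before the sweeps begin. The dependence of the iterates on the order therefore never has to be analyzed, and a very short random seed suffices to choose a good order. To overcome the second obstacle, we give a procedure that either extracts such a seed from the data or solves the problem along the way.

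Section 2 states the results and compares them with earlier work. Section 3 interprets them for learning problems. Section 4 proves the upper bounds, and Appendix A proves the lower bounds.

## 2. Setup and main result

We work in $\ell_2$ and assume $n\ge2$. The upper bounds hold unchanged in $\mathbb R^d$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The constants $\mu$ and $L$ are known.

**Definition 1.** An *IFO algorithm* accesses (1) only by submitting pairs $(i,x)$ and receiving $(g_i(x),g_i'(x))$. It is *deterministic* if each query, and its output $\hat x$, is a function of the earlier answers. It is *cyclic* if its indices are $1,2,\dots,n,1,2,\dots$

**Definition 2.** An algorithm has *accuracy* $\epsilon$ if
$$\mathbb E\big[\|\hat x-x^*\|^2/\|x^*\|^2\big]\le\epsilon^2,$$
with the convention $0/0=0$. The expectation covers both the data and the random bits of the algorithm, if any.

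Here $x^*$ always minimizes the realized sum (1), not its expectation. Random functions $g_1,\dots,g_n$ are *exchangeable* if their joint law is invariant under permutations. This covers i.i.d. samples, and also arbitrary functions that were shuffled once.

**Theorem 1.** *Let $0<\epsilon<1$ and $\lambda=\log(2\kappa/\epsilon)$. There is a deterministic IFO algorithm that has accuracy $\epsilon$ on all exchangeable data and always makes*
$$O\Big(\big(n+\sqrt{n\kappa}\,\log n\big)\lambda+\sqrt\kappa\,\lambda^3\log^2 n\Big)$$
*calls to the oracle.*

The last term is the cost of extracting a seed. It is dominated by the others when $\lambda\le n^{1/5}$. Theorem 1 rests on a result for arbitrary, non-random functions.

**Theorem 2.** *Let $0<\epsilon<1$ and*
$$p=\lceil\log_2n\rceil,\qquad S=\lceil\log_2(\sqrt\kappa/\epsilon)\rceil,\qquad T=\big\lceil4(2p+1)\sqrt{\kappa/n}\,\big\rceil .$$
*There is an IFO algorithm that has accuracy $\epsilon$ on every problem (1), makes $Sn(T+1)$ calls, and uses no randomness other than $S$ independent uniform elements of $\{1,\dots,2^p-1\}$.*

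**Comparison with deterministic methods.** To our knowledge, no earlier deterministic method improves on the $n\sqrt\kappa$ dependence of AGM for general i.i.d. data and large $\kappa$. The bounds for cyclic and shuffle-once variance reduction (Mokhtari et al., 2018; Park and Ryu, 2020; Malinovsky et al., 2023) grow at least linearly in $\kappa$. Shamir (2016) shows that one shuffle suffices for SVRG on regularized least squares when $n$ exceeds $\kappa$ by logarithmic factors. Statistical preconditioning (Hendrikx et al., 2020) also exploits random data, but through concentration of Hessians, which requires further structure. Theorem 1 assumes only convexity and smoothness, and for $\kappa\ge n$ it saves a factor $\sqrt n$ up to logarithms.

**Comparison with randomized methods.** The optimal methods draw a fresh index at every step, or about $\sqrt{n\kappa}\log n$ bits per halving of the error when $\kappa\ge n$. The closest work on reducing this is that of Jin et al. (2025), who reuse one sample of indices across subproblems. They restore independence by adding fresh random perturbations to finite-dimensional iterates. In Theorem 2, the number of bits per halving depends on neither $\kappa$ nor the dimension. Some bits are necessary. Trying all seeds and keeping the lowest objective value is a deterministic algorithm, so the bound of Woodworth and Srebro (2016) requires $\tilde\Omega(\sqrt n)$ distinct seeds when $\kappa\ge n$.

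**Room for better upper bounds?** Agarwal and Bottou ask whether random data permit better complexity bounds. Theorem 1 says that they do for deterministic algorithms. The next result shows that, without assumptions on the distribution, they offer nothing beyond the randomized rate. It also shows why our algorithm occasionally changes the order.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds for $\kappa\ge Cn$ and $\epsilon\le c$. Suppose that an IFO algorithm, possibly randomized, makes at most $K$ calls and has accuracy $\epsilon$ on i.i.d. data from every distribution. Then:*

*(a) $K\ge c\sqrt{n\kappa}\,\log(1/\epsilon)$.*

*(b) If the algorithm is cyclic, $K\ge c\sqrt{n\kappa\,\min\{n,\log(1/\epsilon)\}}\,\log(1/\epsilon)$.*

Part (a) carries the known worst-case bound over to i.i.d. data. Part (b) appears to be new.

## 3. Consequences for learning from random data

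Table 1 counts passes over the data, omitting the common factor $\lambda$.

| Algorithm | Passes | Random bits | Data |
|---|---|---|---|
| AGM (Nesterov, 2004) | $\sqrt\kappa$ | none | arbitrary |
| SAG (Schmidt et al., 2017) | $1+\kappa/n$ | $(n+\kappa)\log n$ | arbitrary |
| Katyusha (Allen-Zhu, 2017) | $1+\sqrt{\kappa/n}$ | $(n+\sqrt{n\kappa})\log n$ | arbitrary |
| Theorem 2 | $1+\sqrt{\kappa/n}\,\log n$ | $\log n$ | arbitrary |
| Theorem 1 | $1+\sqrt{\kappa/n}\,\log n$ | none | exchangeable |

*Table 1: Orders of magnitude per halving of the error. The last row assumes $\lambda\le n^{1/5}$.*

**Problems with large $\kappa$.** For $\kappa=n^2$, both AGM and SAG take about $n$ passes, and in the worst case so does every deterministic algorithm. On a random sample, $\sqrt n\log n$ passes suffice. The method of Theorem 2 stores $O(n)$ vectors and performs $O(1)$ vector operations per call on average. Unlike SAG, it is tuned to $\mu$, and we claim no adaptivity to additional curvature.

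**Data without ties.** Suppose that the values $g_i(0)$ are almost surely distinct, as in least-squares regression with continuously distributed targets. Sort the examples by these values. The sorting permutation is uniform and independent of the sorted list, so it can supply the seed whenever $n!\ge2^{pS}$. The last term of Theorem 1 then disappears. Section 4.4 is needed for distributions whose functions are hard to tell apart.

**Shuffling only once.** It is common to shuffle a training set once and then cycle through it. By Theorem 3(b), no such method attains the optimal randomized rate in mean square on all problems. The exponent $3/2$ has a simple origin. With probability $e^{-O(s)}$, a group of $2s$ important examples is arranged as an adversary would arrange it, and this slows convergence by a factor $\sqrt s$. At accuracy $\epsilon$, such events matter up to $s\approx\log(1/\epsilon)$.

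## 4. Proof of main result

We first describe a *stage*, which consists of $T$ sweeps in a fixed order, and bound its progress for every order. We then choose the order of each stage from a small family, which proves Theorem 2. Finally we obtain these choices from the data.

We use two facts from Nesterov (2004, Chapter 2). Every convex $L$-smooth function $h$ satisfies

$$h(u)\ge h(v)+\langle h'(v),u-v\rangle+\tfrac1{2L}\|h'(u)-h'(v)\|^2.\tag2$$

If $h$ is also $\mu$-strongly convex, AGM started at $0$ finds its minimizer to relative error $\theta$ with $O(\sqrt\kappa\log(2\kappa/\theta))$ gradients.

### 4.1 Construction of a stage

Let $N=2^p$. Pad the sum with $N-n$ zero functions, which need no oracle calls, and arrange all the functions at positions $k=0,\dots,N-1$. Indexing them by position, set
$$f_k=g_k+\frac{n\mu}{2N}\|\cdot\|^2,\qquad y_k^*=f_k'(x^*),\qquad B_k(w)=f_k(w)-f_k(x^*)-\langle y_k^*,w-x^*\rangle .$$
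Each $f_k$ is $L$-smooth and $(n\mu/N)$-strongly convex. Moreover $\sum_kf_k=nf$, so $\sum_ky_k^*=0$.

The method keeps one point $w_k$ per function. We measure its error by $\Psi(w)=\sum_kB_k(w_k)$. With $z=\frac1N\sum_kw_k$, strong convexity and (2) give

$$\|z-x^*\|^2\le\frac{2\Psi(w)}{n\mu},\qquad \sum_k\|f_k'(w_k)-y_k^*\|^2\le2L\,\Psi(w).\tag3$$

**Definition 3.** A *dyadic interval* is a set of positions $I=\{k,\dots,k+2^j-1\}$, where $0\le j<p$ and $2^j$ divides $k$. We regard $I$ as a directed edge with tail $k$ and head $k+2^j \bmod N$.

The edges of each length form a directed cycle. Hence every position $k$ has as many incoming as outgoing edges, and its total degree $d_k$ is at least $2$. There are $2N-2$ edges and no loops. We write $I\sim k$ when $k$ is the head or the tail of $I$.

Every dyadic interval is the left or right half of an aligned interval of twice its length. For vectors $r_0,\dots,r_{N-1}$, write $r_I=\sum_{k\in I}r_k$ and define
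$$\varphi_I(r)=\begin{cases}-r_{I'}&\text{if $I$ is a left half, and $I'$ the matching right half,}\\0&\text{if $I$ is a right half.}\end{cases}$$

**Lemma 1.** *If $\sum_kr_k=0$, then at every position $k$,*
$$\sum_{\mathrm{tail}(I)=k}\varphi_I(r)-\sum_{\mathrm{head}(I)=k}\varphi_I(r)=r_k .$$

*Proof.* Let $k\ne0$, and let $2^j$ be the largest power of two dividing $k$. The outgoing left halves have lengths $1,\dots,2^{j-1}$, and their right halves partition $\{k+1,\dots,k+2^j-1\}$. The only incoming left half has right half $\{k,\dots,k+2^j-1\}$. The difference is therefore $r_k$.

At $k=0$, all outgoing edges are left halves and all incoming edges are right halves. The difference is $-\sum_{i\ne0}r_i=r_0$. ∎

**Definition 4 (Stage).** Let $\tau=\sqrt{\kappa/n}$ and $\eta=2\tau/L$. Given points $w_k$ with mean $z$, compute $y_k=f_k'(w_k)$ and $\tilde y_k=y_k-\frac1N\sum_iy_i$. Store on each edge the vector
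$$u_I=z+\eta\,\varphi_I(\tilde y).$$
Visit the positions $0,\dots,N-1$ in order, and do this $T$ times. A visit to $k$ computes

$$\sigma=\sum_{I\sim k}u_I,\qquad w^+=\frac{\tau w_k+(\sigma-\eta y_k)/d_k}{1+\tau},\qquad y^+=f_k'(w^+),\qquad x=\frac{\sigma-\eta y^+}{d_k},\tag4$$

and then sets
$$w_k\leftarrow w^+,\qquad y_k\leftarrow y^+,\qquad u_I\leftarrow2x-u_I\quad\text{for all }I\sim k .$$
For each $k$, the stage returns the average $\bar w_k$ of the $T$ points $w^+$ computed at $k$.

The reflection step comes from Douglas–Rachford splitting on graphs (Ryu, 2020; Malitsky and Tam, 2023; Bredies et al., 2024). Replacing a proximal step by a gradient at a lagging point is due to Lan and Zhou (2018). What is new is the choice of graph and the resulting bound. The use of dyadic intervals echoes the classical Rademacher–Menshov inequality.

### 4.2 Progress in a fixed order

**Proposition 1.** *Let $r_k=\tilde y_k-y_k^*$ at the start of the stage, and let $\mathcal D=\sum_I\|r_I\|^2$, summed over all dyadic intervals. For every arrangement of the functions,*
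$$\Psi(\bar w)\le\frac\tau T\Big((p+1)\Psi(w)+\frac{\mathcal D}{2L}\Big).$$

*Proof.* We construct a nonnegative potential that decreases at each visit. Throughout, $z$ is the mean of the initial points.

*The potential.* Let $s_I=+1$ if the next endpoint of $I$ to be visited is its tail, and $s_I=-1$ if it is its head. The two endpoints are visited alternately, so a visit to $k$ flips exactly the signs of the edges $I\sim k$. Define
$$u_I^*=x^*+s_I\big(z-x^*+\eta\,\varphi_I(y^*)\big).$$
A visit to $k$ thus replaces $u_I^*$ by $2x^*-u_I^*$ for $I\sim k$. Just before the visit, the outgoing edges of $k$ have sign $+1$ and its equally many incoming edges have sign $-1$. The terms $z-x^*$ cancel, and Lemma 1 gives

$$\sum_{I\sim k}u_I^*=d_kx^*+\eta y_k^*.\tag5$$

With $e_I=u_I-u_I^*$, set
$$\Phi=\frac1{4\eta}\sum_I\|e_I\|^2+\sum_k\Big(\tau B_k(w_k)-\frac\eta{2d_k}\|y_k-y_k^*\|^2\Big).$$
Since $\eta/d_k\le\tau/L$, inequality (2) shows that $\Phi\ge0$.

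*One visit.* By (4) and (5),
$$\sum_{I\sim k}e_I=d_k(x-x^*)+\eta(y^+-y_k^*).$$
Each of these $e_I$ becomes $2(x-x^*)-e_I$. The first term of $\Phi$ therefore changes by
$$\frac1\eta\Big(d_k\|x-x^*\|^2-\Big\langle x-x^*,\sum_{I\sim k}e_I\Big\rangle\Big)=-\langle x-x^*,\,y^+-y_k^*\rangle .$$
From (4), with $w_k$ and $y_k$ denoting the values before the visit,
$$x-x^*=(w^+-x^*)+\tau(w^+-w_k)-\frac\eta{d_k}(y^+-y_k).$$
We treat the three terms by convexity, by (2) applied to $B_k$, and by expanding squares:
$$\begin{aligned}
\langle w^+-x^*,y^+-y_k^*\rangle&\ge B_k(w^+),\\
\langle w^+-w_k,y^+-y_k^*\rangle&\ge B_k(w^+)-B_k(w_k)+\tfrac1{2L}\|y^+-y_k\|^2,\\
\langle y^+-y_k,y^+-y_k^*\rangle&=\tfrac12\big(\|y^+-y_k^*\|^2-\|y_k-y_k^*\|^2+\|y^+-y_k\|^2\big).
\end{aligned}$$
Adding the change in the second term of $\Phi$, we obtain
$$\Phi^+-\Phi\le-B_k(w^+)-\Big(\frac\tau{2L}-\frac\eta{2d_k}\Big)\|y^+-y_k\|^2\le-B_k(w^+).$$
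Summing over all visits and using convexity of each $B_k$ yields $T\,\Psi(\bar w)\le\Phi_0$, where $\Phi_0$ is the initial potential.

*The initial potential.* An edge whose head is not $0$ starts with $s_I=+1$, so $e_I=\eta\varphi_I(r)$. The $p$ edges with head $0$ are right halves and start with $s_I=-1$, so $e_I=2(z-x^*)$. Consequently
$$\Phi_0\le\frac p\eta\|z-x^*\|^2+\frac\eta4\mathcal D+\tau\Psi(w).$$
By (3) and $\tau^2=\kappa/n$, the first term is at most $p\tau\Psi(w)$. The second equals $\tau\mathcal D/(2L)$. ∎

The last step explains the choice of graph. Because it is a union of $p$ cycles, the error $z-x^*$ is charged to only $p$ of its $2N-2$ edges. Because it has edges of every scale, each $r_k$ enters only $p$ of the sums in $\mathcal D$.

### 4.3 Proof of Theorem 2

We choose the order by a standard hashing construction (Carter and Wegman, 1979). Identify $\{0,\dots,N-1\}$ with the field of $2^p$ elements, so that addition is bitwise exclusive or. Give the functions fixed labels $i$ in this field. At each stage, draw a uniform nonzero element $a$, and place function $i$, together with its current point, at position $ai$.

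Condition on the earlier stages, and now index the vectors $r_i$ by label. They do not depend on $a$. They are obtained by centering the vectors $y_i-y_i^*$, so (3) gives
$$\sum_ir_i=0,\qquad\sum_i\|r_i\|^2\le2L\Psi(w).$$
Two labels $i\ne i'$ fall in the same interval of length $2^j$ exactly when the field element $a(i+i')$, read as an integer, is less than $2^j$. This has probability $\pi_j=(2^j-1)/(N-1)$. Hence
$$\mathbb E\sum_{|I|=2^j}\|r_I\|^2=\sum_i\|r_i\|^2+\pi_j\sum_{i\ne i'}\langle r_i,r_{i'}\rangle=(1-\pi_j)\sum_i\|r_i\|^2 .$$
Summing over $j$ gives $\mathbb E\mathcal D\le2pL\Psi(w)$. By Proposition 1,
$$\mathbb E\Psi(\bar w)\le\frac{(2p+1)\tau}T\Psi(w)\le\frac14\Psi(w).$$

Start with all points at $0$, where $\Psi=n(f(0)-f(x^*))\le\frac{nL}2\|x^*\|^2$. Run $S$ stages and output the mean $\hat x$ of the final points. By (3),
$$\mathbb E\|\hat x-x^*\|^2\le\kappa4^{-S}\|x^*\|^2\le\epsilon^2\|x^*\|^2 .$$
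Each stage makes $n(T+1)$ calls. ∎

### 4.4 Extracting a seed from the data

We will apply Theorem 2 with accuracy $\epsilon/2$. Accordingly, set
$$S=\lceil\log_2(2\sqrt\kappa/\epsilon)\rceil,\qquad R=(N-1)^S,\qquad b=Sp .$$
A seed is an element of $\{0,\dots,R-1\}$, and $R<2^b$.

An independent uniform permutation does not change the law of exchangeable data. We may therefore assume that the data are $n$ fixed functions in uniformly random order. In the analysis we treat them as distinct objects, even if some coincide as functions.

Extracting unbiased bits from exchangeable observations goes back to von Neumann (1951) and Elias (1972). Here we must also find points at which the functions differ. We do so by solving the problem as if they did not.

The procedure maintains two lists of functions, $A$ and $U$, and two integers $0\le\xi<M$. Initially $A$ is empty, $U$ is the input list, $\xi=0$ and $M=1$. To *record* an outcome $t\in\{0,\dots,q-1\}$ means to replace $(\xi,M)$ by $(q\xi+t,qM)$.

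**Definition 5 (Round).** Let $m=|U|$, and remove the first two functions $g,h$ from $U$. Run AGM, with the number of steps that guarantees relative error $\epsilon/(8\kappa)$, on
$$\tilde f=\frac\mu2\|\cdot\|^2+\frac1n\Big(\sum_{\psi\in A}\psi+\frac m2(g+h)\Big).$$
Call its output $z$, and query $g$ and $h$ at $z$ as well.

**(a)** If $g$ and $h$ ever returned different gradients, sort them by the lexicographic order of their gradients at the first disagreement. Record one bit, saying whether this swapped them. Append them to $A$ in sorted order.

**(b)** Otherwise append $g,h$ to $A$, and query every remaining function of $U$ at $z$. Let $V$ be the sublist of those whose gradient differs from $g'(z)$.

- If $V$ is empty, output $z$ and halt.
- If $V=U$, do nothing more, and call the round *idle*.
- Otherwise record the set of positions of $V$ in $U$, as one of $\binom{m-2}{|V|}$ outcomes. Move the shorter of the lists $V$ and $U\setminus V$ to the end of $A$, choosing $V$ in case of a tie.

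**Lemma 2.** *If a round outputs $z$, then $\|z-x^*\|\le\frac\epsilon2\|x^*\|$.*

*Proof.* Since $|A|+m=n$ at the start of the round, $\tilde f$ is $L$-smooth and $\mu$-strongly convex. Its minimizer $\tilde x$ satisfies $\|z-\tilde x\|\le\frac\epsilon{8\kappa}\|\tilde x\|$, hence $\|z-\tilde x\|\le\frac\epsilon{7\kappa}\|z\|$. When $V$ is empty, $f'(z)=\tilde f'(z)$. Thus
$$\|z-x^*\|\le\|f'(z)\|/\mu\le\kappa\|z-\tilde x\|\le\tfrac\epsilon7\|z\|,$$
and the triangle inequality gives the claim. ∎

The *history* consists of the branch taken, the list of functions $A$, and the value of $M$, for each completed round. It determines $U$ as a set. It does not include $\xi$ or the original indices of the functions.

**Lemma 3.** *Given the history, $\xi$ and the order of $U$ are independent and uniform. The next round is idle with conditional probability at most $1/(m-1)$.*

*Proof.* The first claim holds initially. Assume it at the start of a round, and condition also on the unordered pair $\{g,h\}$. Then $\xi$, the order of the pair, and the order of the rest of $U$ are independent and uniform. Since $\tilde f$ is symmetric in $g$ and $h$, the conditioning determines the queried points and the branch.

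In branch (a), the new history is determined, and the recorded bit is the order of the pair. In branch (b), the set $V$ is determined. A uniform order of the remaining functions splits into three independent uniform parts: the positions of $V$, the order within $V$, and the order within its complement. The first part is recorded. One of the other two enters the history, along with the order of the pair. The last is the order of the new $U$. This proves the first claim.

For the second, define the *trace* of $g\in U$ as the sequence of queried points and gradients of $g$, including those at $z$, obtained when $g+h$ is replaced by $2g$ in $\tilde f$. In branch (b), $g$ and $h$ have the same trace. A third function with that trace would agree with them at $z$, and the round would not be idle. So in an idle round, $h$ is the only other member of $U$ with the trace of $g$. Given $g$, this has probability at most $1/(m-1)$. ∎

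### 4.5 Proof of Theorem 1

If $n<20b$, run AGM on $f$. This takes $O(b\sqrt\kappa\,\lambda)$ calls, which is within the stated bound.

Otherwise, perform rounds until one of three things happens:

1. A round outputs $z$.
2. The $S$-th idle round occurs. In this case output $0$.
3. We reach $M\ge R$. In this case run the algorithm of Theorem 2 on the concatenated list $(A,U)$ with seed $\xi\bmod R$.

*Number of calls.* A round begins only when $M<2^b$. Every round that neither halts nor is idle at least doubles $M$, so there are at most $b+S\le2b$ rounds. Moving a sublist of length $k$ in branch (b) multiplies $M$ by $\binom{m-2}k\ge2^k$. Hence $|A|\le4b+b=5b$ at the start of every round, and $m-2\ge n/2$.

A recording in branch (b) multiplies $M$ by at least $n/2\ge\sqrt N$. Since $R<N^S$, at most $3S$ rounds take branch (b), counting the idle ones. The rounds therefore cost $O(Sn+b^2\sqrt\kappa\,\lambda)$ calls. We have $S=O(\lambda)$ and $b=O(\lambda\log n)$, so adding the cost of Theorem 2 gives the stated bound.

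*Accuracy.* In the first case, Lemma 2 bounds the squared relative error by $\epsilon^2/4$.

In the second case, the relative error is at most $1$. By Lemma 3, this case has probability at most
$$\binom{2b}S(2/n)^S\le5^{-S}\le\epsilon^2/4 .$$

In the third case, condition on the history and on the order of $U$. This fixes the list $(A,U)$ and leaves $\xi$ uniform. Each seed then has probability at most $\lceil M/R\rceil/M\le2/R$. By Theorem 2, the conditional mean squared relative error is at most $2(\epsilon/2)^2$.

The three contributions sum to at most $\epsilon^2$. ∎

## 5. Discussion

The factor $\sqrt n$ between deterministic and randomized algorithms comes from the adversary's control over the indices. Once the indices carry no information, it disappears up to logarithms. Proposition 1 identifies the property of the order that is needed: the gradient errors at the start of a stage should cancel over dyadic intervals, as independent vectors would. Partial sums of gradients are known to govern plain incremental gradient descent (Lu et al., 2022). Here they govern an accelerated, linearly convergent method.

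Three questions remain open.

1. Is the factor $\log n$ in Theorems 1 and 2 necessary?
2. Can a cyclic algorithm match Theorem 3(b) in $\ell_2$? Each of our stages is cyclic, but the next stage needs an order that is independent of its starting point.
3. What is the deterministic complexity on i.i.d. data when $\log(1/\epsilon)$ is much larger than $n$, so that the order of the sample no longer supplies a long enough seed?

## Appendix A. Lower bounds for i.i.d. data

Throughout, $c_0,c_1,\dots$ and $C_0$ are positive universal constants.

### A.1 A single random quadratic

Part (a) of Theorem 3 uses the separable construction of Agarwal and Bottou with independent random blocks. Each block follows the Wishart approach of Braverman et al. (2020). Dereziński et al. (2026) prove the sharp worst-case bound for one linear system. We need a version for a fixed distribution and relative distance, so we include a proof.

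Let $\mathcal W_{k,q}$ be the law of $XX^\top$, where $X$ is a $k\times(k+q)$ standard Gaussian matrix. Below, $\gamma$ is a standard Gaussian vector in $\mathbb R^{k-1}$. For $Z\sim\mathcal W_{k,q}$ and $k,q\ge2$, we use the following standard facts.

- **(W1)** $\mathbb E\|Z\|^{1/2}\le\sqrt k+\sqrt{k+q}$ and $\mathbb E\|Z^{-1}\|^{1/2}\le e\sqrt{k+q}/q$ (Halko et al., 2011, Propositions 10.1 and 10.2).
- **(W2)** The first column of $Z$ is $(Z_{11},\sqrt{Z_{11}}\,\gamma)$. The entry $Z_{11}\sim\chi^2_{k+q}$, the vector $\gamma$, and the Schur complement of $Z_{11}$ are independent, and the last has law $\mathcal W_{k-1,q}$.
- **(W3)** $Z^{-1}e_1$ has the law of $(1,\gamma/\chi_{q+2})/\chi^2_{q+1}$, with the three variables independent.

Facts (W2) and (W3) follow from Muirhead (1982, Theorems 3.2.10 and 3.2.12) and block inversion.

**Lemma 4.** *Let $m\ge16$ be even, $2\le q\le m$, $\Gamma=\sqrt{m/q^3}$ and $W\sim\mathcal W_{m,q}$. With probability at least $0.99$,*

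$$\frac{c_0q^2}mI\preceq W\preceq C_0mI\qquad\text{and}\qquad\|W^{-1}e_1\|\le C_0\Gamma.\tag6$$

*Moreover, any estimate $\hat v$ computed from $m/2$ adaptive products with $W$ satisfies*
$$\mathbb P\big(\|\hat v-W^{-1}e_1\|\le c_0e^{-q}\Gamma\big)\le0.01 .$$

*Proof.* Statement (6) follows from (W1), (W3) and Markov's inequality.

For the second statement, we may assume that the algorithm is deterministic and that its queries are orthonormal. After $m-k$ queries, eliminate the queried directions from the system $Wv=e_1$. The projection of the solution on their orthogonal complement is $Z^{-1}\rho$, where $Z$ is the Schur complement and the vector $\rho$ is determined by the answers. Initially $\rho=e_1$.

A new query $v$ in that complement reveals exactly $Zv$. By (W2), rotation invariance and induction, $Z$ has law $\mathcal W_{k,q}$ given the answers. Writing $\rho=\alpha v+\rho_\perp$ with $\rho_\perp\perp v$, one more elimination step gives
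$$\rho^+=\rho_\perp-\alpha\gamma/\sqrt{Z_{11}} .$$

We show that $\rho$ cannot shrink quickly. For a fixed vector $a$, the variable $\|a+\gamma\|^2$ is chi-square with $k-1+2J$ degrees of freedom, where $J$ is Poisson with mean $\|a\|^2/2$. So $H=\mathbb E\|a+\gamma\|^{-2}=\mathbb E(k-3+2J)^{-1}$ satisfies
$$\|a\|^2H=\mathbb E\frac{2J}{k-5+2J}\le1-(k-5)H .$$
That is, $H\le(\|a\|^2+k-5)^{-1}$. Applying this given $Z_{11}$, and then Jensen's inequality for a concave function of $Z_{11}$, we get
$$\mathbb E\big[\|\rho^+\|^{-2}\mid\text{answers}\big]\le\mathbb E\frac1{\|\rho_\perp\|^2+(k-5)\alpha^2/Z_{11}}\le\frac{k+q}{k-5}\,\|\rho\|^{-2}.$$
During the $m/2$ queries we have $k-5\ge m/4$. The final $\rho$ therefore satisfies $\mathbb E\|\rho\|^{-2}\le e^{2q+10}$, so $\|\rho\|\ge c_1e^{-q}$ with probability at least $0.999$.

By (W3), the component of $Z^{-1}\rho$ orthogonal to $\rho$ has conditional law $\|\rho\|\gamma/(\chi^2_{q+1}\chi_{q+2})$, with $\gamma$ of dimension $m/2-1$. Among balls of a given radius, a centered isotropic Gaussian gives the most mass to the centered one. Hence the distance of this component from any estimate is at least $c_2\|\rho\|\Gamma$ with probability at least $0.999$. Taking $c_0<c_1c_2$ completes the proof. ∎

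### A.2 Proof of Theorem 3(a)

Let $q=\lfloor\frac12\log(1/\epsilon)\rfloor$, and let $m$ be the largest even integer with $m\le q\sqrt{c_0\kappa/(C_0n)}$. For suitable constants in the theorem, Lemma 4 applies.

Draw $W$ from $\mathcal W_{m,q}$ conditioned on (6). Independently, choose uniformly one of $100n^2$ disjoint blocks of $m$ coordinates, and let $v$ be the restriction of $x$ to that block. With $a=c_0q^2/m$, put
$$g(x)=\frac{n\mu}a\Big(\frac12v^\top(W-aI)v-\langle e_1,v\rangle\Big).$$
By (6) and the choice of $m$, this function is convex and $(L-\mu)$-smooth.

With probability at least $0.99$, the $n$ functions of an i.i.d. sample occupy distinct blocks. Condition on such a choice of blocks. Then $x^*$ equals $W_i^{-1}e_1$ on the block of $g_i$ and vanishes elsewhere, so $\|x^*\|\le C_0\Gamma\sqrt n$. A call to $g_i$ can be answered with one product with $W_i$.

Call block $i$ *lucky* if it receives at most $m/2$ calls and the error on it is at most $c_0e^{-q}\Gamma$. Fixing the other matrices and the random bits, Lemma 4 shows that this has probability at most $0.01/0.99$. By Markov's inequality, at most $n/4$ blocks are lucky with probability at least $0.95$.

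If $K\le nm/8$, at most $n/4$ blocks receive more than $m/2$ calls. With overall probability at least $0.9$, half of the blocks then have error above $c_0e^{-q}\Gamma$, and the relative error is at least $c_3e^{-q}\ge c_3\sqrt\epsilon$. For small $\epsilon$ this contradicts accuracy $\epsilon$. Hence $K>nm/8$, which is the claim. ∎

### A.3 Proof of Theorem 3(b)

We split a chain into odd and even links, as in Arjevani and Shamir (2015), and flatten each link near zero, as in Woodworth and Srebro (2016). Set
$$s=\min\big\{\lfloor n/2\rfloor,\lfloor\tfrac15\log(1/\epsilon)\rfloor\big\},\qquad P=\lfloor K/n\rfloor+1,\qquad D=4P .$$
A number $\zeta>0$ and coordinates $j_1<\dots<j_D$ will be chosen below. Write $v_t=x[j_t]$ and $v_0=1$, and let $\phi(r)=\frac12\max\{|r|-2\zeta,0\}^2$. Define
$$g^{\rm odd}(x)=\frac{L-\mu}2\sum_{1\le t\le D,\ t\text{ odd}}\phi(v_{t-1}-v_t),$$
and define $g^{\rm even}$ likewise. Both are convex and $(L-\mu)$-smooth. Each $g_i$ equals $g^{\rm odd}$ or $g^{\rm even}$ with probability $s/(2n)$ each, and is zero otherwise.

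*An unfavorable order.* Let $\mathcal B$ be the event that the sample has exactly $s$ copies of $g^{\rm odd}$, all among the first $\lfloor n/2\rfloor$ indices, and exactly $s$ copies of $g^{\rm even}$, all among the others. Then
$$\mathbb P(\mathcal B)\ge\binom{\lfloor n/2\rfloor}s^2\Big(\frac s{2n}\Big)^{2s}\Big(1-\frac sn\Big)^n\ge6^{-2s}4^{-s}=12^{-2s}.$$

*The minimizer.* On $\mathcal B$, with $\beta=s(\kappa-1)/(2n)$,
$$f(x)/\mu=\tfrac12\|x\|^2+\beta\sum_{t=1}^D\phi(v_{t-1}-v_t).$$
For $\zeta=0$, the minimizer vanishes off the chain and has
$$v_t=\frac{\cosh((D+\frac12-t)\omega)}{\cosh((D+\frac12)\omega)}\in[e^{-D\omega},1],\qquad 2\cosh\omega=2+1/\beta,\qquad\omega\le\beta^{-1/2}.$$
Its last $2P$ chain coordinates have norm at least $2^{-1/2}e^{-D\omega}\|x^*\|$. The minimizer is continuous in $\zeta$. We can thus fix $\zeta>0$, independently of the $j_t$, so that every point with $|v_t|\le\zeta$ for all $t>2P$ has relative error at least $\frac12e^{-D\omega}$.

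*Choosing the coordinates.* Split each pass after index $\lfloor n/2\rfloor$, and number the half-passes $t=1,\dots,2P$. On $\mathcal B$, half-pass $t$ meets only the zero function and the function with the parity of $t$. Consider the *truncated run*, in which the answers during half-pass $t$ omit all links beyond $t$. Its first $t$ half-passes depend on the chosen coordinates only through $j_1,\dots,j_t$.

Put $j_1=1$. Given $j_1,\dots,j_{l-1}$, consider the queries of the truncated run in the half-passes before $l$, together with its output if $l>2P$. These are finitely many random elements of $\ell_2$, so their coordinates tend to zero. By dominated convergence, we can choose $j_l>j_{l-1}$ so that all of them have $|v_l|\le\zeta$, except with probability $1/(2D)$ given $\mathcal B$.

With probability at least $1/2$ given $\mathcal B$, this holds for every $l$. A link omitted in half-pass $t$ has index at least $t+2$, so both of its coordinates are then at most $\zeta$ in absolute value. It contributes nothing to the value or the gradient. The true run therefore equals the truncated run, and its output has relative error at least $\frac12e^{-D\omega}$.

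*Conclusion.* We have shown that
$$\epsilon^2\ge\tfrac18\,12^{-2s}e^{-2D\omega}.$$
Since $s\log12\le\frac12\log(1/\epsilon)$, for small $\epsilon$ this gives $4P=D\ge\frac14\sqrt\beta\,\log(1/\epsilon)$. When $\kappa\ge Cn$ it follows that $P\ge2$. Therefore $K\ge nP/2\ge c_4\sqrt{n\kappa s}\,\log(1/\epsilon)$. ∎
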